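# Completeness Guarantees for First-Order Reproducible Reasoners: When Do $\mathcal{ALCHI}$ Ontologies Have Exhaustive Test Suites?

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite test suite is *exhaustive* for a query and an ontology if every reasoner of a given class that passes it answers the query completely on all data sets. For first-order reproducible reasoners, Cuenca Grau, Motik, Stoilos, and Horrocks construct such a suite from a given rewriting into disjunctive existential rules entailed by the ontology. Their theorem does not say when a suite exists, or how to find one if no rewriting is available.

We answer these questions for first-order reproducible reasoners and $\mathcal{ALCHI}$ ontologies, in the absence of equality. Our main result concerns suites that are exhaustive for all unions of conjunctive queries at once. Deciding their existence is 2NExpTime-complete. Moreover, one explicit suite has this property whenever any suite does, and passing it is then necessary and sufficient for completeness on all such queries. For a single query, we prove that a suite exists if and only if a rewriting into possibly unsafe rules exists. For individual-free queries with distinct answer variables, a suite can be computed whenever there is one. In contrast to the query-independent case, existence is undecidable, even for $\mathcal{ALC}$ and an atomic query.

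## 1. Introduction

Many scalable ontology reasoners are incomplete. An application, however, usually works with one TBox $\mathcal T$, and a reasoner may well return all answers to a query $\mathcal Q$ w.r.t. this TBox on every data set. The reasoner is then called *$(\mathcal Q,\mathcal T)$-complete*. Stoilos, Cuenca Grau, and Horrocks (2010) proposed to certify this property by finitely many tests, and Cuenca Grau, Motik, Stoilos, and Horrocks (2012) developed the idea into a general framework.

Their central result for recursive TBoxes is their Theorem 3.43. It applies to *first-order reproducible* reasoners, which behave like a complete reasoner for some unknown first-order theory, and it turns any datalog$^{\pm,\vee}$ rewriting of $\mathcal Q$ w.r.t. $\mathcal T$ into an exhaustive test suite. Their Theorem 3.46 gives a necessary and sufficient test for all *ground* queries, starting from a datalog$^\vee$ rewriting of $\mathcal T$.

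Both theorems take the rewriting as input and require its rules to be entailed by $\mathcal T$. This excludes the fresh predicates that normalisation introduces, a limitation the authors point out. For TBoxes with axioms such as $\forall R.A\sqsubseteq B$, it is therefore unclear whether the theorems apply, and whether other suites could succeed when they do not.

Query-independent guarantees for the OWL 2 profiles were studied by Cuenca Grau and Stoilos (2011). Related work also covers Horn approximations of non-Horn TBoxes (Haga, Lutz, Marti, & Wolter, 2020), the comparison of two given TBoxes by their query answers (Botoeva, Lutz, Ryzhikov, Wolter, & Zakharyaschev, 2019), and a model-theoretic characterisation of finite axiomatisability by disjunctive existential rules (Calautti, Console, & Pieris, 2025). To our knowledge, no earlier work settles the existence of exhaustive suites for a logic containing $\mathcal{ALC}$. We do so for $\mathcal{ALCHI}$, first-order reproducible reasoners, and equality-free data and queries.

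In Section 3 we define canonical test suites $\mathbf S_1,\mathbf S_2,\dots$ that depend only on $\mathcal T$. If any suite is exhaustive for $\mathcal Q$, then so are all but finitely many of these. This gives a converse to Theorem 3.43, provided that rules may be unsafe. For individual-free queries with distinct answer variables, it also gives an algorithm that needs no rewriting and finds an exhaustive suite whenever one exists. We then show that existence is undecidable, already for $\mathcal{ALC}$.

In Section 4 we prove our main result: the problem becomes decidable, and 2NExpTime-complete, if one asks for a guarantee covering *all* unions of conjunctive queries, ground or not. When such a guarantee is possible, it is provided by $\mathbf S_k$ for a triply exponential $k$, and this test is necessary as well as sufficient.

## 2. Preliminaries

### 2.1 Description Logics

We use concept names, role names, and individuals, but no equality. A *role* is a role name or its inverse. $\mathcal{ALCHI}$ concepts are built from $\top$ and concept names using $\neg$, $\sqcap$, and $\exists R.C$; the other connectives are abbreviations. A *TBox* is a finite set of inclusions $C\sqsubseteq D$ and $R\sqsubseteq S$. In $\mathcal{ALC}$ there are no inverses and no role inclusions. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions and their inverses. An *ABox* is a finite set of facts $A(a)$ and $R(a,b)$.

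An interpretation $\mathcal I$ is a *retract* of $\mathcal J$ if there are homomorphisms $\iota:\mathcal I\to\mathcal J$ and $g:\mathcal J\to\mathcal I$ such that $g\circ\iota$ is the identity.

Graph terminology refers to the undirected multigraph with one edge for each role fact over the signature of the TBox at hand. Loops and parallel edges count as cycles. A *$d$-tree* is a possibly infinite tree of degree at most $d$. Balls are regarded as induced subinterpretations over that signature, with a distinguished centre.

### 2.2 Rules, Queries, and Rewritings

A *rule* is an individual-free sentence $\forall\vec x.[\psi(\vec x)\to\bigvee_i\exists\vec y_i.\varphi_i(\vec x,\vec y_i)]$, where $\psi$ and the $\varphi_i$ are conjunctions of atoms. Conjunctions and disjunctions may be empty. A *program* is a finite set of rules. Homomorphisms preserve bodies and heads, so a rule true in an interpretation is true in all its retracts.

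Unlike Cuenca Grau et al. (2012), we allow *unsafe* rules, in which a variable of $\vec x$ does not occur in $\psi$. They are needed because an axiom such as $\top\sqsubseteq A$ also applies to individuals that occur only with predicates outside the TBox.

Unions of conjunctive queries (UCQs) may mention individuals. A UCQ is *plain* if it mentions none and all its disjuncts have the same tuple of distinct answer variables. For a first-order theory $\mathcal F$, the set $\mathsf{cert}(\mathcal Q,\mathcal F,\mathcal A)$ consists of the tuples $\vec a$ of individuals from $\mathcal A$ and $\mathcal Q$ such that $\mathcal F\cup\mathcal A\models\mathcal Q(\vec a)$. The value $\mathsf{cert}(*,\mathcal F,\mathcal A)$ is $\mathsf t$ if $\mathcal F\cup\mathcal A$ is unsatisfiable, and $\mathsf f$ otherwise.

**Definition 2.1.** A *rewriting* of $\mathcal Q$ w.r.t. $\mathcal T$ is a program $\mathcal P$ with $\mathcal T\models\mathcal P$ such that, for each ABox $\mathcal A$,

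- $\mathsf{cert}(*,\mathcal P,\mathcal A)=\mathsf{cert}(*,\mathcal T,\mathcal A)$, and
- if this value is $\mathsf f$, then $\mathsf{cert}(\mathcal Q,\mathcal P,\mathcal A)=\mathsf{cert}(\mathcal Q,\mathcal T,\mathcal A)$.

The original definition also allows $\mathcal Q$ to be replaced by another UCQ. This adds nothing here, since each disjunct of that UCQ can be turned into a rule whose head is an instance of $\mathcal Q$.

### 2.3 Abstract Reasoners and Test Suites

The following notions are due to Cuenca Grau et al. (2012).

**Definition 2.2.** An *abstract reasoner* applicable to $\mathcal T$ is a computable function that returns a truth value $\mathsf{ans}(*,\mathcal T,\mathcal A)$ and a finite set of tuples $\mathsf{ans}(\mathcal Q,\mathcal T,\mathcal A)$ for each ABox $\mathcal A$ and UCQ $\mathcal Q$. It is *sound* if it reports only entailed inconsistencies and answers.

It is *first-order reproducible* if there is a theory $\mathcal F_{\mathcal T}$ such that, for all $\mathcal A$ and $\mathcal Q$, we have $\mathsf{ans}(*,\mathcal T,\mathcal A)=\mathsf{cert}(*,\mathcal F_{\mathcal T},\mathcal A)$ and, if this value is $\mathsf f$, also $\mathsf{ans}(\mathcal Q,\mathcal T,\mathcal A)=\mathsf{cert}(\mathcal Q,\mathcal F_{\mathcal T},\mathcal A)$. Symbols of $\mathcal F_{\mathcal T}$ outside $\mathcal T$ are private and never occur in inputs. The class of these reasoners is $\mathcal C_f^{\mathcal T}$.

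**Definition 2.3.** A *$\mathcal T$-test suite* is a finite set of tests of two kinds.

- An ABox $\mathcal A$ unsatisfiable with $\mathcal T$. This test is passed if $\mathsf{ans}(*,\mathcal T,\mathcal A)=\mathsf t$.
- A pair $\langle\mathcal A,\mathcal Y\rangle$ of an ABox satisfiable with $\mathcal T$ and a UCQ. This test is passed if $\mathsf{ans}(*,\mathcal T,\mathcal A)=\mathsf t$ or $\mathsf{cert}(\mathcal Y,\mathcal T,\mathcal A)\subseteq\mathsf{ans}(\mathcal Y,\mathcal T,\mathcal A)$.

A reasoner is *$(\mathcal Q,\mathcal T)$-complete* if it passes all possible tests of the first kind and all possible tests $\langle\mathcal A,\mathcal Q\rangle$. A suite is *exhaustive* for a class $\mathcal C$ and $\mathcal Q$ if each reasoner in $\mathcal C$ that passes it is $(\mathcal Q,\mathcal T)$-complete.

### 2.4 Known Results

Besides compactness, $\omega$-saturated elementary extensions, König's lemma, and Ramsey's theorem, we use the following facts.

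**(F1)** UCQ entailment in $\mathcal{ALCHI}$ is decidable (Glimm, Lutz, Horrocks, & Sattler, 2008). Given $\mathcal{ALCHI}$ TBoxes $\mathcal T_1,\mathcal T_2$, plain UCQs $\mathcal Q_1,\mathcal Q_2$, and a finite signature, it is decidable whether $\mathsf{cert}(\mathcal Q_1,\mathcal T_1,\mathcal A)\subseteq\mathsf{cert}(\mathcal Q_2,\mathcal T_2,\mathcal A)$ for all ABoxes over that signature (Bourhis & Lutz, 2016).

**(F2)** Let $U$ and $B$ be finite relational structures with no homomorphism $U\to B$. For each $k$, some finite $U'$ without cycles of length at most $k$ has a homomorphism to $U$ but none to $B$ (Feder & Vardi, 1998).

**(F3)** A two-way alternating parity automaton with $n$ states on infinite $d$-ary trees has an equivalent nondeterministic parity automaton with $2^{\mathrm{poly}(n+d)}$ states and $\mathrm{poly}(n+d)$ priorities (Vardi, 1998). This automaton, and the set of its states that accept some tree, can be computed in time $2^{\mathrm{poly}(n+d)}$ times a polynomial in the size of the input automaton (see also Emerson & Jutla, 1988).

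## 3. Completeness Guarantees for a Single Query

From now on, $\mathcal T$ is an $\mathcal{ALCHI}$ TBox and $N=2^{|\mathcal T|}$, where $|\mathcal T|$ is its size.

### 3.1 Canonical Programs

We first describe the rules entailed by $\mathcal T$. As in the translation of ontologies into constraint satisfaction problems (Lutz & Wolter, 2012; Bienvenu, ten Cate, Lutz, & Wolter, 2014), we assign types to elements. In addition, an element may receive a type only if the successors demanded by that type can be mapped back into the interpretation.

A *type* is a set $t$ of subconcepts of $\mathcal T$ that respects $\top$, $\neg$, $\sqcap$, and the concept inclusions of $\mathcal T$. Let $\Theta$ be the set of types, so $|\Theta|\le N$. We write $\mathsf{nm}(t)$ for the concept names in $t$, and $\mathsf{nm}(a)$ for the concept names of $\mathcal T$ that hold at an element $a$. We write $t\to_R t'$ if, for each subconcept $\exists S.C$ of $\mathcal T$,

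- $R\sqsubseteq^*S$ and $C\in t'$ imply $\exists S.C\in t$, and
- $R^-\sqsubseteq^*S$ and $C\in t$ imply $\exists S.C\in t'$.

Note that $t\to_Rt'$ implies $t'\to_{R^-}t$, and it implies $t\to_St'$ whenever $R\sqsubseteq^*S$.

**Definition 3.1.** Let $\mathcal I$ be any interpretation. For an existential restriction $\varepsilon=\exists R.C\in t$, an *$\varepsilon$-move* from $(a,t)$ is a pair $(b,t')$ such that $t\to_Rt'$, $C\in t'$, and $(a,b)\in S^{\mathcal I}$ for some $S\sqsubseteq^*R$.

The *lists* $L_0(a)\supseteq L_1(a)\supseteq\cdots$ start with $L_0(a)=\Theta$. A type $t$ is in $L_{k+1}(a)$ if $\mathsf{nm}(t)\subseteq\mathsf{nm}(a)$ and, for each $\varepsilon\in t$, some $\varepsilon$-move $(b,t')$ from $(a,t)$ has $t'\in L_k(b)$. Let $L_\omega(a)=\bigcap_kL_k(a)$.

A *typing* of a set $U$ of elements is a map $f:U\to\Theta$ such that $\mathsf{nm}(a)\subseteq f(a)$, and $f(a)\to_Rf(b)$ whenever $a,b\in U$ and $(a,b)\in R^{\mathcal I}$. For $k\le\omega$, it is a *$k$-typing* if $f(a)\in L_k(a)$ for all $a\in U$. For finite $k\geq1$, we call $\mathcal I$ *$k$-good* if each set of at most $k$ elements has a $k$-typing. It is *good* if it is $k$-good for all such $k$.

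Since $\Theta$ is finite, compactness shows that $\mathcal I$ is good iff each finite set has an $\omega$-typing, iff the whole domain has one. The condition $t\in L_k(x)$ is defined by a positive existential formula $\sigma^k_t(x)$, which can also be written as an $\mathcal{ALCHI}$ concept.

**Definition 3.2.** The *canonical program* $\mathcal P_k$ contains the role inclusions of $\mathcal T$. In addition, for each $1\le j\le k$ and each set $\psi$ of atoms over $x_1,\dots,x_j$ and the signature of $\mathcal T$, it contains

$$\forall x_1\dots x_j.\Big[\psi\to\bigvee_{f}\ \bigwedge_{i=1}^{j}\sigma^k_{f(x_i)}(x_i)\Big].$$

Here $f$ ranges over the typings of $\psi$, viewed as an interpretation with domain $\{x_1,\dots,x_j\}$, and the head is put into disjunctive normal form.

Thus $\mathcal I\models\mathcal P_k$ iff $\mathcal I$ is $k$-good and satisfies the role inclusions. In particular, $\mathcal P_{k+1}\models\mathcal P_k$.

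An $\varepsilon$-move $(b,t')$ from $(a,t)$ is *best* if it maximises $\sup\{k\mid t'\in L_k(b)\}$. We call $\mathcal I$ *tame* if a best move exists whenever a move exists. Interpretations in which all degrees are finite are tame, and so are $\omega$-saturated ones. In a tame interpretation, each best move $(b,t')$ from a pair $(a,t)$ with $t\in L_\omega(a)$ satisfies $t'\in L_\omega(b)$.

**Lemma 3.3.**

1. *$\mathcal T\models\mathcal P_k$ for each $k$. Hence retracts of models of $\mathcal T$ are good.*
2. *Each tame and good interpretation satisfying the role inclusions is a retract of a model of $\mathcal T$.*
3. *Each rule entailed by $\mathcal T$ is entailed by some $\mathcal P_k$.*

*Proof.* (1) In a model of $\mathcal T$, map each element $a$ to the set $f(a)$ of subconcepts that it satisfies. This is a typing, and $f(a)\in L_k(a)$ by induction on $k$.

(2) Let $f$ be an $\omega$-typing of $\mathcal I$. We extend $\mathcal I$ to an interpretation $\mathcal J$ in which each element $u$ carries a pair $(g(u),t_u)$ with $t_u\in L_\omega(g(u))$. An element $a$ of $\mathcal I$ carries $(a,f(a))$. For each $u$ and each $\varepsilon=\exists R.C\in t_u$, add a fresh child $v$ that carries a best $\varepsilon$-move from $(g(u),t_u)$, and put $(u,v)$ into every $S$ with $R\sqsubseteq^*S$. Continue with the new elements. Interpret each concept name $A$ of $\mathcal T$ as $\{u\mid A\in t_u\}$.

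The role inclusions hold in $\mathcal J$, and each $S$-edge $(u,v)$ satisfies $t_u\to_St_v$. By induction on subconcepts $C$, we get $u\in C^{\mathcal J}$ iff $C\in t_u$. Hence $\mathcal J\models\mathcal T$. The inclusion $\mathcal I\to\mathcal J$ is a homomorphism because $\mathsf{nm}(a)\subseteq f(a)$. The map $g$ is a homomorphism because $\mathsf{nm}(t_u)\subseteq\mathsf{nm}(g(u))$ and $\mathcal I$ satisfies the role inclusions.

(3) Let $\mathcal T\models r$, and let $\mathcal I$ satisfy all $\mathcal P_k$. By (2), an $\omega$-saturated elementary extension of $\mathcal I$ is a retract of a model of $\mathcal T$, and so it satisfies $r$. Thus $\mathcal I\models r$, and the claim follows by compactness. □

**Lemma 3.4.** *If each ball of radius $2k$ in $\mathcal I$ is isomorphic to a ball of the same radius in a good interpretation, then $\mathcal I$ is $k$-good.*

*Proof.* The connected components of a set can be typed independently. A connected set of at most $k$ elements lies within distance $k$ of any of its members, and $L_k(b)$ depends only on the ball of radius $k$ around $b$. □

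### 3.2 Characterisation of Exhaustive Test Suites

We convert rules into tests by the injective instantiation of Cuenca Grau et al. (2012).

**Definition 3.5.** Let $\mathcal P$ be a program with $\mathcal T\models\mathcal P$. For each $r\in\mathcal P$, replace the universal variables by distinct fresh individuals. The body becomes an ABox $\mathcal A_r$ and the head a Boolean UCQ $\mathcal Y_r$. The suite $\mathbf I^{\mathcal P}$ contains $\mathcal A_r$ if $\mathcal T\cup\mathcal A_r$ is unsatisfiable, and $\langle\mathcal A_r,\mathcal Y_r\rangle$ otherwise. The *canonical suites* are $\mathbf S_k=\mathbf I^{\mathcal P_k}$.

These suites are computable by (F1). Part 1 of the next lemma is the argument behind their Theorem 3.43. For the converse we need a *computable* reasoner that passes a given suite. The rules expressed by an arbitrary suite may have an undecidable entailment problem, so we use the canonical programs instead.

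**Lemma 3.6.**

1. *If a reasoner in $\mathcal C_f^{\mathcal T}$ passes $\mathbf I^{\mathcal P}$, then $\mathcal F_{\mathcal T}\models\mathcal P$.*
2. *For each $k$, there is a sound reasoner $\mathsf{ans}_k\in\mathcal C_f^{\mathcal T}$ with $\mathcal F_{\mathcal T}=\mathcal P_k$.*
3. *Each $\mathcal T$-test suite is passed by some $\mathsf{ans}_k$, and such a $k$ can be computed.*

*Proof.* (1) For $r\in\mathcal P$ we have $\mathcal T\cup\mathcal A_r\models\mathcal Y_r$. Passing the test for $r$ therefore implies $\mathcal F_{\mathcal T}\cup\mathcal A_r\models\mathcal Y_r$, possibly through unsatisfiability. The fresh individuals do not occur in $\mathcal F_{\mathcal T}$, so $\mathcal F_{\mathcal T}\models r$.

(2) Let $\mathcal D_k$ consist of the role inclusions, an axiom $\top\sqsubseteq Z$, and definitions $Z_t\equiv\neg\sigma^k_t$, where $Z$ and the $Z_t$ are fresh. With these names, the negation of each rule displayed in Definition 3.2 is a Boolean UCQ. Let $\mathcal V_k$ be the disjunction of these UCQs. The models of $\mathcal P_k$ are the reducts of the models of $\mathcal D_k$ that falsify $\mathcal V_k$. Hence, for $\mathcal A$ and Boolean $\mathcal Y$ without the fresh names,

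$$\mathcal P_k\cup\mathcal A\models\mathcal Y\quad\text{iff}\quad\mathcal D_k\cup\mathcal A\models\mathcal Y\vee\mathcal V_k.\tag{1}$$

This includes $\mathcal Y=\bot$. By (F1), certain answers w.r.t. $\mathcal P_k$ are computable, uniformly in $k$. Let $\mathsf{ans}_k$ return them on input $\mathcal T$, and let it ignore any other TBox. It is sound by Lemma 3.3(1).

(3) A suite asks for finitely many entailments $\mathcal T\cup\mathcal A\models\bot$ and $\mathcal T\cup\mathcal A\models\mathcal Y(\vec a)$. As $\mathcal T$ has no individuals, replacing individuals by universal variables turns each of them into a rule entailed by $\mathcal T$. By Lemma 3.3(3), some $\mathcal P_k$ entails all these rules, so $\mathsf{ans}_k$ passes. We find $k$ by running $\mathsf{ans}_1,\mathsf{ans}_2,\dots$ on the suite. □

**Theorem 3.7.** *For an $\mathcal{ALCHI}$ TBox $\mathcal T$ and a UCQ $\mathcal Q$, the following are equivalent.*

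1. *Some suite is exhaustive for $\mathcal C_f^{\mathcal T}$ and $\mathcal Q$.*
2. *Some suite is exhaustive for the sound reasoners in $\mathcal C_f^{\mathcal T}$ and $\mathcal Q$.*
3. *Some $\mathcal P_k$ is a rewriting of $\mathcal Q$ w.r.t. $\mathcal T$.*
4. *$\mathcal Q$ has a rewriting w.r.t. $\mathcal T$.*

*If they hold, $\mathbf S_k$ is exhaustive for $\mathcal C_f^{\mathcal T}$ and $\mathcal Q$ for all sufficiently large $k$. For plain $\mathcal Q$, an algorithm outputs such a suite whenever an exhaustive suite exists.*

*Proof.* The implications 1 ⇒ 2 and 3 ⇒ 4 are trivial. For 2 ⇒ 3, some $\mathsf{ans}_k$ passes the suite and is therefore $(\mathcal Q,\mathcal T)$-complete. Together with $\mathcal T\models\mathcal P_k$, this says that $\mathcal P_k$ is a rewriting. For 4 ⇒ 1, let $\mathcal P$ be a rewriting. A reasoner that passes $\mathbf I^{\mathcal P}$ has $\mathcal F_{\mathcal T}\models\mathcal P$, so it is $(\mathcal Q,\mathcal T)$-complete. If $\mathcal P_k$ is a rewriting, so is each $\mathcal P_j$ with $j\ge k$, and hence $\mathbf S_j$ is exhaustive.

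For the algorithm, it suffices to decide whether a given $\mathcal P_k$ is a rewriting. Let $x_1,\dots,x_n$ be the answer variables and $Z'$ a further fresh name. By (1), we must check two containments of certain answers:

$$(\exists x.Z'(x),\mathcal T)\subseteq(\mathcal V_k,\mathcal D_k),\qquad(\mathcal Q,\mathcal T)\subseteq\big(\mathcal Q\vee(\mathcal V_k\wedge Z(x_1)\wedge\dots\wedge Z(x_n)),\,\mathcal D_k\big).$$

Facts outside the signature of $\mathcal T$ and $\mathcal Q$ matter only through the individuals that they mention. It is thus enough to consider ABoxes over this signature and one additional unused concept name. Now apply (F1). □

### 3.3 Negative Result

The algorithm of Theorem 3.7 runs forever when no suite exists. We show that this is unavoidable. The first step is to make concept names invisible to tests by replacing them with complex concepts, a device also used by Lutz and Wolter (2012) and Botoeva et al. (2019).

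Let $\mathcal T_0$ be an $\mathcal{ALC}$ TBox, $\Xi$ a set of its concept names, and $\Sigma_0$ the rest of its signature. Take a fresh concept name $D$ and fresh roles $S$ and $S_X$ for $X\in\Xi$. To *hide* $\Xi$, replace each $X\in\Xi$ by $\exists S_X.\forall S.D$ and add

$$\mathcal G=\{\top\sqsubseteq\exists S.D\}\cup\{\top\sqsubseteq\exists S_X.\top\mid X\in\Xi\}.$$

Each model of the resulting TBox $\mathcal T$ becomes a model of $\mathcal T_0$ once the names in $\Xi$ are reinterpreted. The converse holds up to retracts.

**Lemma 3.8.** *Suppose that $\mathcal I\models\mathcal G$ and that the $\Sigma_0$-reduct of $\mathcal I$ is a retract of the $\Sigma_0$-reduct of a model $\mathcal J$ of $\mathcal T_0$. Then $\mathcal I$ is a retract of a model of $\mathcal T$.*

*Proof.* Let $\iota$ and $g$ be the given maps. On $\Sigma_0$, let $\mathcal K$ consist of three disjoint copies of $\mathcal J$, numbered $0,1,2$, and extend $g$ to all of them. Interpret each other predicate as the preimage under $g$ of its extension in $\mathcal I$. Then make three deletions:

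- remove $D$ from copy 2;
- remove the $S$-edges from copy 1 to elements outside $D$;
- remove the $S_X$-edges into copy 1 whose source is not a copy of an element of $X^{\mathcal J}$.

The map $g$ is surjective on each copy, and $\mathcal I\models\mathcal G$. Hence $\mathcal K\models\mathcal G$, with witnesses in copy 0. Also, $\forall S.D$ holds exactly on copy 1, and $\exists S_X.\forall S.D$ holds exactly on the copies of $X^{\mathcal J}$. So $\mathcal K\models\mathcal T$. The maps $\iota$, taken into copy 0, and $g$ make $\mathcal I$ a retract of $\mathcal K$. □

We reduce from contractibility of loops, which was used to prove undecidability of distributed tasks by Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997). Intuitively, rules can enforce that opposite sides of a square are far apart, but not that they are disconnected. We arrange that distance suffices exactly when a given loop is contractible.

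**Theorem 3.9.** *Given an $\mathcal{ALC}$ TBox $\mathcal T$ and an atomic query $\mathcal Q$, it is undecidable whether some suite is exhaustive for $\mathcal C_f^{\mathcal T}$ and $\mathcal Q$. No computable function bounds the size of a smallest such suite when one exists.*

*Proof.* Some finitely presented group has an undecidable word problem (Novikov, 1955; Boone, 1959). Triangulate its presentation complex and subdivide barycentrically. This gives a finite two-dimensional complex $K$ in which pairwise adjacent vertices span a simplex. It is undecidable whether a closed edge path $w=w_0\dots w_m$, with $w_0=w_m$, is null-homotopic in $K$.

We use a role $E$ and concept names $\mathit{Le},\mathit{Ri},\mathit{Bo},\mathit{To}$. A *colouring* of an interpretation gives each element $a$ a vertex $\kappa(a)$ of $K$ and an index $\eta(a)\in\{0,\dots,m\}$, subject to the following conditions.

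- $E$-neighbours have equal or adjacent vertices.
- Elements of $\mathit{Le}$, $\mathit{Ri}$, and $\mathit{To}$ have vertex $w_0$.
- If $a\in\mathit{Bo}$, then $\kappa(a)=w_{\eta(a)}$. Moreover, $\eta(a)=0$ if also $a\in\mathit{Le}$, and $\eta(a)=m$ if also $a\in\mathit{Ri}$.
- The indices of $E$-neighbours that are both in $\mathit{Bo}$ differ by at most 1.

Colourings pull back along homomorphisms. For $n\geq1$, let $\mathcal J_n$ have domain $\{0,\dots,n\}^2$. Its role $E$ joins points that differ by at most 1 in each coordinate, and the four names denote its left, right, bottom, and top sides.

*Claim: $w$ is null-homotopic iff some $\mathcal J_n$ has a colouring.* Given a colouring, cut each unit square along a diagonal. Then $\kappa$ is a simplicial map from the square to $K$ that is constant on three sides. On the bottom it is $w$ composed with a path from $0$ to $m$ in $[0,m]$. Hence $w$ is null-homotopic.

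Conversely, let $F:[0,1]^2\to K$ be continuous, traverse $w$ uniformly on the bottom, and equal $w_0$ on the other sides. Choose $n\ge m$ so large that each barycentric coordinate of $F(a/n)$ changes by less than $1/3$ between neighbours $a$ in $\mathcal J_n$. Let $\kappa(a)$ be a vertex with coordinate at least $1/3$ in $F(a/n)$. On the bottom, choose $w_{\eta(i,0)}$ with $\eta(i,0)=\lfloor mi/n+1/2\rfloor$. The vertices of two neighbours both have positive coordinates at a common point, so they are equal or adjacent. The other conditions are immediate, and the claim follows.

Let $\mathcal T_0$ use further names $W,X,Y$, a name $V_v$ for each vertex $v$, and names $I_0,\dots,I_m$. It states the following.

- (a) Membership in $W$ is constant along $E$-edges.
- (b) All $V_v$ and $I_i$ are contained in $W$. Each element of $W$ is in exactly one $V_v$ and one $I_i$, and these names describe a colouring of $W$.
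- (c) Membership in $X$ and in $Y$ is constant along $E$-edges, and
$$\neg W\sqcap\mathit{Le}\sqsubseteq\neg X,\quad\neg W\sqcap\mathit{Ri}\sqsubseteq X,\quad\neg W\sqcap\mathit{Bo}\sqsubseteq\neg Y,\quad\neg W\sqcap\mathit{To}\sqsubseteq Y.$$

All of this is expressible in $\mathcal{ALC}$, and (a) and (b) are also expressible by rules. Obtain $\mathcal T$ by hiding $X$ and $Y$, and let $\mathcal Q$ be $C(x)$ for a fresh $C$. An entailed program over the signature of $\mathcal T$ is then a rewriting iff it detects all ABoxes that are unsatisfiable with $\mathcal T$.

Suppose that some $\mathcal J_n$ has a colouring. Let $\mathcal P$ consist of (a), (b), and rules that put into $W$ the start of each undirected $E$-path of length less than $n$ from $\mathit{Le}$ to $\mathit{Ri}$ or from $\mathit{Bo}$ to $\mathit{To}$. By (a) and (c), $\mathcal T\models\mathcal P$. Consider a model of $\mathcal P\cup\mathcal A$. With distances taken along $E$, the map

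$$a\mapsto\big(\min(n,\mathrm{dist}(a,\mathit{Le})),\ \min(n,\mathrm{dist}(a,\mathit{Bo}))\big)$$

sends the complement of $W$ to $\mathcal J_n$ and preserves $E$ and the four sides. Pull back the colouring, record it in the $V_v$ and $I_i$, make $W$ and the symbols of $\mathcal G$ total, and interpret the hidden names as constant. Lemma 3.8 then shows that $\mathcal T\cup\mathcal A$ is satisfiable. So $\mathcal P$ is a rewriting.

Suppose that no $\mathcal J_n$ has a colouring. Each model of $\mathcal T_0$ has one: outside $W$, use the vertex $w_0$, with index $m$ on $X$ and index $0$ elsewhere. Hence the facts of $\mathcal J_n$ form an ABox that is unsatisfiable with $\mathcal T$. Expand $\mathcal J_n$ by making $D$ total, the roles of $\mathcal G$ the identity, and all other names empty. If $n>4k$, each ball of radius $2k$ misses one of $\mathit{Le},\mathit{Ri}$ and one of $\mathit{Bo},\mathit{To}$. Emptying these two names gives a model of $\mathcal T_0$ for suitable constant $X$ and $Y$, and thus a good interpretation by Lemma 3.8. By Lemma 3.4, $\mathcal J_n\models\mathcal P_k$. So no $\mathcal P_k$ is a rewriting.

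By Theorem 3.7, an exhaustive suite exists iff $w$ is null-homotopic.

Finally, a computable size bound would decide existence. Up to renaming there are finitely many suites within the bound. For each, compute $k$ by Lemma 3.6(3) and test whether $\mathcal P_k$ is a rewriting. This test succeeds for some suite iff an exhaustive suite exists. □

## 4. Completeness Guarantees for All Queries

When the queries are not known in advance, one needs a single suite that covers all of them. We show that this stronger requirement is decidable.

**Definition 4.1.** A $\mathcal T$-test suite is *universal* if it is exhaustive for $\mathcal C_f^{\mathcal T}$ and every UCQ. The TBox $\mathcal T$ is *$k$-local* if each $k$-good interpretation is good, and *local* if it is $k$-local for some $k$.

**Proposition 4.2.** *The following are equivalent: (1) $\mathcal T$ has a universal suite; (2) some program is a rewriting of every UCQ w.r.t. $\mathcal T$; (3) $\mathcal T$ is local. If $\mathcal T$ is $k$-local, a reasoner in $\mathcal C_f^{\mathcal T}$ passes $\mathbf S_k$ iff it is $(\mathcal Q,\mathcal T)$-complete for every UCQ $\mathcal Q$.*

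*Proof.* If $\mathcal T$ is $k$-local, then $\mathcal P_k$ entails all $\mathcal P_j$, and hence all rules entailed by $\mathcal T$. As in Lemma 3.6(3), it is therefore a rewriting of every UCQ. By Lemma 3.6(1), instantiating any such program gives a universal suite. Also, a reasoner that is complete for every UCQ passes every suite.

It remains to prove 1 ⇒ 3. Some $\mathsf{ans}_k$ passes the universal suite, and so it passes every $\mathbf S_j$. Thus $\mathcal P_k\models\mathcal P_j$ for all $j$. Closing an interpretation under the role inclusions changes neither its moves nor its typings, so $\mathcal T$ is $k$-local. □

**Example 4.3.** The TBox $\{\forall R.A\sqsubseteq B,\ \exists R.B\sqsubseteq B\}$ entails the rules

$$\top\to B(x)\vee\exists y.R(x,y),\qquad R(x,y)\wedge B(y)\to B(x).$$

Given a model of these rules, duplicate each element, pull back $R$ and $B$, and keep $A$ only on the originals. The result satisfies the TBox and retracts to the given model. So two tests form a universal suite.

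In contrast, $\{\forall R.A\sqsubseteq A\}$ has no universal suite. Consider an $R$-path $a_0,\dots,a_n$ with $A$ true except at $a_0$. It is not good, since the TBox entails the rule that each element is in $A$ or starts a path of length $n+1$. The path becomes a model if we add $A(a_0)$. If we instead prolong it infinitely inside $A$, it becomes a retract of a model, obtained by attaching to $a_0$ a second infinite path outside $A$. By Lemma 3.4, the path is $k$-good when $n>4k$. ◇

**Theorem 4.4.** *Deciding whether an $\mathcal{ALCHI}$ TBox $\mathcal T$ has a universal suite is 2NExpTime-complete, and hardness holds for $\mathcal{ALC}$. There is a constant $c$ with the following property. If $\mathcal T$ has a universal suite and*

$$k=2^{2^{2^{c(|\mathcal T|+1)}}},$$

*then a reasoner in $\mathcal C_f^{\mathcal T}$ passes $\mathbf S_k$ iff it is $(\mathcal Q,\mathcal T)$-complete for every UCQ $\mathcal Q$.*

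The proof occupies the rest of this section. We split locality into a condition on cycles and a condition on trees, much as Larose, Loten, and Tardif (2007) do for first-order definable constraint problems. The additional difficulty here is that $L_\omega(a)$ can depend on arbitrarily distant parts of an interpretation.

### 4.1 Characterisation of Local TBoxes

The *unravelling* of $\mathcal I$ at $a_0$ is the tree of walks $a_0R_1a_1\dots R_na_n$ with $(a_{i-1},a_i)\in R_i^{\mathcal I}$, where inverse roles are allowed. A walk has the concept names of its endpoint, and a single $R$-edge to each of its extensions by one $R$-step. A *partial unravelling* is a prefix-closed subtree.

Induction on $k$ gives the following observation.

(†) Let $g:\mathcal J\to\mathcal I$ be a homomorphism with $\mathsf{nm}(v)=\mathsf{nm}(g(v))$ for all $v$. If each edge at $g(v)$ lifts to an edge at $v$, for all $v$, then $L_k(v)=L_k(g(v))$ for all $v$ and $k$. If $\mathcal I$ is tame, it suffices to lift the edge of one best $\varepsilon$-move from $(g(v),t)$, for each $t$ and $\varepsilon$ that have a move.

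**Lemma 4.5.** *If some interpretation is not good although all its unravellings are good, then $\mathcal T$ is not local.*

*Proof.* Let $\mathcal I$ be such an interpretation, $U$ a finite set without an $\omega$-typing, and $k\geq1$. View $U$ as a structure with its role edges and a unary predicate $\{a\}$ for each $a\in U$. Let $B$ have domain $\Theta$ and relations $\to_R$, and let it interpret the predicate for $a$ as $\{t\in L_\omega(a)\mid\mathsf{nm}(a)\subseteq t\}$. There is no homomorphism $U\to B$. Take $U'$ and $g:U'\to U$ from (F2).

Form $\mathcal J$ from the role edges of $U'$ by making each $u\in U'$ the root of a copy of the unravelling of $\mathcal I$ at $g(u)$. The map $g$ extends to $\mathcal J$ and preserves lists by (†). An $\omega$-typing of $\mathcal J$ would give a homomorphism $U'\to B$, so $\mathcal J$ is not good.

However, a connected set of at most $k$ elements of $\mathcal J$ induces a tree. Choose a root $v$, and send each element to the $g$-image of the path leading to it from $v$. This is a homomorphism into the unravelling at $g(v)$ that preserves names and lists. Pulling back an $\omega$-typing shows that $\mathcal J$ is $k$-good. □

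We next introduce certificates that all unravellings are good. They record the lists, a reason for the absence of each missing type, and sets of types that can be extended along every edge.

**Definition 4.6.** A *profile* is a tuple $(\Lambda,L,H,\beta,<)$ such that

- $\Lambda$ is a set of concept names of $\mathcal T$, and $\emptyset\ne H\subseteq L\subseteq\Theta$;
- $\mathsf{nm}(t)\subseteq\Lambda$ for $t\in L$, and $\mathsf{nm}(t)=\Lambda$ for $t\in H$;
- $\beta$ selects an existential restriction $\beta(t)\in t$ for each $t\notin L$ with $\mathsf{nm}(t)\subseteq\Lambda$;
- $<$ is a strict linear order on $\Theta\setminus L$.

An *annotation* of $\mathcal I$ gives each element $a$ a profile $\pi_a=(\mathsf{nm}(a),L^a,H^a,\beta^a,<^a)$ and a strictly increasing *rank function* $\rho_a:(\Theta\setminus L^a,<^a)\to\mathbb N$, subject to three conditions.

- (A1) If $t\in L^a$ and $\varepsilon\in t$, some $\varepsilon$-move $(b,t')$ from $(a,t)$ has $t'\in L^b$.
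- (A2) If $\beta^a(t)$ is defined, each $\beta^a(t)$-move $(b,t')$ from $(a,t)$ has $t'\notin L^b$ and $\rho_b(t')<\rho_a(t)$.
- (A3) If $t\in H^a$ and $(a,b)\in R^{\mathcal I}$ for a role $R$, then $t\to_Rt'$ for some $t'\in H^b$.

There are $2^{\mathrm{poly}(N)}$ profiles. In an annotated interpretation, $L^a=L_\omega(a)$. Indeed, (A1) gives $L^a\subseteq L_k(a)$ by induction on $k$. For $t\notin L^a$, (A2) gives $t\notin L_{\rho_a(t)+1}(a)$ by induction on the rank.

For adjacent nodes $a,b$ of a tree, the *branch at $b$* is the component of $b$ after $a$ is deleted. Consider the following conditions, where $\ell\ge1$.

- **(Cyc)** Each interpretation that has an annotation is good.
- **(Swap$_\ell$)** Whenever good $d$-trees $\mathcal I$ and $\mathcal J$ have the same ball of radius $\ell$ around $a$, and $b$ is adjacent to $a$, replacing the branch of $\mathcal I$ at $b$ by that of $\mathcal J$ gives a good tree.

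Here and below, $d=N^2+N+1$.

**Lemma 4.7.** *$\mathcal T$ is local iff (Cyc) holds and (Swap$_\ell$) holds for some $\ell$. In that case $\mathcal T$ is $k$-local for some $k\le(d+1)^{\ell+2^{O(N)}}$.*

*Proof.* (⇒) Let $\mathcal T$ be $k$-local. By (A3), each unravelling of an annotated interpretation can be typed from the root downwards with types from the sets $H^a$. By (†), this is an $\omega$-typing. So Lemma 4.5 gives (Cyc).

For (Swap$_{4k}$), consider a ball of radius $2k$ in the new tree. If it contains $a$, it lies in the common ball and is a ball of $\mathcal I$. Otherwise it lies in one branch and is a ball of $\mathcal I$ or $\mathcal J$. By Lemma 3.4, the new tree is $k$-good, and hence good.

(⇐) We proceed in three steps.

*Step 1: for a suitable $k$, each ball of radius $\ell+1$ in a $k$-good $d$-tree is a ball of the same radius in a good $d$-tree.*

A *marking* of a tree gives each node $v$ a pair $(f(v),M(v))$ with $f(v)\in M(v)\subseteq\Theta$. It is *correct at $v$* if

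- $\mathsf{nm}(v)\subseteq f(v)$, and $f(v)\to_Rf(u)$ for each $R$-edge $(v,u)$; and
- each $t\in M(v)$ satisfies $\mathsf{nm}(t)\subseteq\mathsf{nm}(v)$ and has, for each $\varepsilon\in t$, an $\varepsilon$-move $(u,t')$ from $(v,t)$ with $t'\in M(u)$.

If a marking is correct everywhere, then $M(v)\subseteq L_\omega(v)$ for all $v$, so the tree is good.

In a rooted marked tree, the *state* of a non-root node consists of its concept names, its mark, its parent's mark, and the role connecting the two. There are $s=2^{O(N)}$ states. Let $Y_0$ contain all states. Let $Y_{i+1}$ contain the states that can be made correct by attaching at most $d-1$ children with matching states from $Y_i$. This sequence decreases and each set determines the next, so $Y_s=Y_{s+1}$. Each state in $Y_s$ is therefore the top of a subtree that is correct everywhere.

Put $r=\ell+s+2$ and $k=N(d+1)^r$. Root a $k$-good $d$-tree at any node, and let $U$ be the ball of radius $r$ around it. Then $N|U|\le k$, so $U$ has a $k$-typing $f$. The total size of the lists on $U$ can decrease at most $k$ times. Hence $L_i$ and $L_{i+1}$ agree on $U$ for some $i\le k$.

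The marking $(f,L_i)$ is correct at all depths below $r$, so the nodes at depth $\ell+2$ have states in $Y_s$. Replace their subtrees by everywhere correct subtrees with the same top states. The resulting tree is good and has the same ball of radius $\ell+1$.

*Step 2: each $k$-good $d$-tree $\mathcal I$ is good.*

We show by induction on $j\ge\ell+1$ that, for each node $a$, some good $d$-tree $\mathcal J_a$ has the same ball of radius $j$ around $a$ as $\mathcal I$. Step 1 is the base case.

Let $b$ be adjacent to $a$. The trees $\mathcal J_a$ and $\mathcal J_b$ agree on the ball of radius $j-1\ge\ell$ around $a$. By (Swap$_\ell$), we may replace the branch of $\mathcal J_a$ at $b$ by that of $\mathcal J_b$. The result is a good $d$-tree. It agrees with $\mathcal I$ up to distance $j+1$ from $a$ in this branch, and it is unchanged elsewhere. Doing this for all neighbours of $a$ in turn completes the induction. By Lemma 3.4, $\mathcal I$ is good.

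*Step 3: each $k$-good interpretation $\mathcal I$ is good.*

Being $j$-good is a first-order property for each $j$, so we may assume that $\mathcal I$ is $\omega$-saturated, and hence tame. Let $H_0(a)=\{t\in L_\omega(a)\mid\mathsf{nm}(a)\subseteq t\}$. Obtain $H_{i+1}(a)$ from $H_i(a)$ by deleting each $t$ for which some $R$-edge $(a,b)$ admits no $t'\in H_i(b)$ with $t\to_Rt'$. For each deletion, call one such edge *responsible*. Let $H^a=\bigcap_iH_i(a)$.

Fix $a$, and build a partial unravelling at $a$ with endpoint map $g$. Extend each walk along the edge of one best move for each $t$ and $\varepsilon$ that have a move, and along all edges responsible for deletions at its endpoint. This is a $d$-tree. By (†), it has the same lists as $\mathcal I$, so it is $k$-good. By Step 2, it has an $\omega$-typing $f$.

We have $f(v)\in H_i(g(v))$ for all $v$, by induction on $i$: if $f(v)$ were deleted in round $i+1$, the child along the responsible edge would contradict the induction hypothesis. Hence $H^a\ne\emptyset$.

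We can now annotate $\mathcal I$. Put $L^a=L_\omega(a)$, and number the types by distinct $n_t\in\{0,\dots,N-1\}$. For $t\notin L^a$, let $j$ be least with $t\notin L_j(a)$, and put $\rho_a(t)=Nj+n_t$. If $\mathsf{nm}(t)\subseteq\mathsf{nm}(a)$, let $\beta^a(t)$ be a restriction that has no move into the lists $L_{j-1}$. Let $\rho_a$ determine $<^a$. Then (A1) holds by tameness, (A2) by construction, and (A3) because $\Theta$ is finite. By (Cyc), $\mathcal I$ is good. □

### 4.2 Deciding the Two Conditions

We code a rooted $d$-tree as a labelling of the full $d$-ary tree. A label either declares its node absent, or gives its concept names and the role connecting it to its parent. All automata below also check that their input is a well-formed code.

Condition (Cyc) ranges over arbitrary interpretations and unbounded ranks. We use Ramsey's theorem to make typings depend only on the order of the ranks. This is an instance of the method of canonical functions (see Bodirsky & Pinsker, 2011).

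**Lemma 4.8.** *(Cyc) is decidable in 2NExpTime.*

*Proof.* The *profile graph* has as vertices the profiles that occur in annotated interpretations. It has an $R$-edge $(\pi,\pi')$ if these profiles occur at the ends of an $R$-edge in an annotated interpretation. A *solution* is a map $h$ from its vertices to $\Theta$ such that

- $\Lambda\subseteq h(\pi)$ and $h(\pi)\in L$ for each vertex $\pi=(\Lambda,L,H,\beta,<)$, and
- $h(\pi)\to_Rh(\pi')$ for each $R$-edge $(\pi,\pi')$.

We claim that (Cyc) holds iff a solution exists. A solution gives the $\omega$-typing $a\mapsto h(\pi_a)$ of any annotated interpretation.

Conversely, assume (Cyc). The empty graph has a solution. Otherwise, take a disjoint union to obtain an annotated $\mathcal I$ that exhibits all vertices and edges. For each strictly increasing $e:\mathbb N\to\mathbb N$, put $a^e=(\pi_a,e\circ\rho_a)$. Let $\mathcal J$ have these pairs as elements, with equal pairs identified. Give $a^e$ the concept names of $a$, and include an $R$-edge $(a^e,b^e)$ for each $e$ and each $R$-edge $(a,b)$ of $\mathcal I$.

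The two components of the elements annotate $\mathcal J$. Condition (A1) holds because moves of $\mathcal I$ carry over. Conditions (A2) and (A3) hold because each edge has the form $(a^e,b^e)$ for a single increasing $e$. By (Cyc), $\mathcal J$ has an $\omega$-typing $f$.

For a fixed profile $\pi$, a rank function $\rho$ is determined by its range, a subset of $\mathbb N$ of size $|\Theta\setminus L|$. Colour this subset by $f(\pi,\rho)$ if $(\pi,\rho)$ is in $\mathcal J$, and by an extra colour otherwise. By Ramsey's theorem, some infinite subset of $\mathbb N$ is homogeneous for all these finitely many colourings. Let $e$ enumerate it increasingly. Then $f(a^e)$ depends only on $\pi_a$, and $h(\pi_a)=f(a^e)$ is a solution.

It remains to compute the profile graph. Each of its vertices and edges occurs at the root of an annotated $d$-tree: take a partial unravelling that keeps the given edge and one witness for each instance of (A1).

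Consider a $d$-tree labelled with profiles that satisfy (A1), (A3), and the requirement $t'\notin L^b$ in (A2). Form a digraph on the pairs $(a,t)$ with $t\notin L^a$. It has arcs from $(a,t)$ to all $(a,t')$ with $t'<^at$, and to all $\beta^a(t)$-moves from $(a,t)$. Rank functions exist iff this digraph has no infinite path. For the nontrivial direction, out-degrees are finite, so by König's lemma the length of a longest path from a pair can serve as its rank.

A two-way alternating automaton checks the local conditions at all nodes, follows all arcs universally, and rejects if it can follow arcs forever. Each state stores a bounded number of types, roles, and subconcepts, so $\mathrm{poly}(N)$ states suffice. The alphabet has size $2^{\mathrm{poly}(N)}$. By (F3), each candidate vertex and edge can be tested in time $2^{\mathrm{poly}(N)}$. We then guess and verify a solution. □

For the second condition we use a pumping argument on pairs of trees, similar to the one by Lutz and Wolter (2011) for uniform interpolants.

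**Lemma 4.9.** *It is decidable in 2ExpTime whether (Swap$_\ell$) holds for some $\ell$. If so, it holds for some $\ell\le2^{\mathrm{poly}(N)}$.*

*Proof.* Good $d$-trees are recognised by a two-way alternating automaton with $\mathrm{poly}(N)$ states in which all infinite branches accept. The automaton guesses a typing from the root downwards. At each node $v$ with type $t$, it starts a copy that verifies $t\in L_\omega(v)$. This copy checks $\mathsf{nm}(t)\subseteq\mathsf{nm}(v)$, chooses an $\varepsilon$-move for each $\varepsilon\in t$, and repeats from the chosen pairs. The verification is correct because $d$-trees are tame. The dual automaton recognises the trees that are not good.

Write a pair of codes as one tree with two tracks. An automaton with $\mathrm{poly}(N)$ states can then check that

- both tracks are good;
- the first child of the root is present and has the same label in both tracks; and
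- reading the second track in the subtree of that child, and the first track elsewhere, gives a tree that is not good.

For the last check, an additional bit in the labels marks that subtree. Condition (Swap$_\ell$) fails iff some accepted pair agrees on levels $0,\dots,\ell$.

By (F3), there is an equivalent nondeterministic automaton with $s'=2^{\mathrm{poly}(N)}$ states. Let $Y_0$ contain its states that accept some tree. Let $Y_{i+1}$ contain the states that have a transition into $Y_i^d$ on a letter whose two tracks agree. Then $Y_i$ consists of the states that accept a pair agreeing on the first $i$ levels. The sequence decreases and each set determines the next, so it is constant from $i=s'$ onwards. Thus either (Swap$_{s'}$) holds or all (Swap$_\ell$) fail, according to whether the initial state is outside $Y_{s'}$. □

Since $N=2^{|\mathcal T|}$, Proposition 4.2 and Lemmas 4.7–4.9 prove the upper bound and the bound on $k$ in Theorem 4.4.

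### 4.3 Lower Bound

We reduce from a tiling problem. Following Bourhis and Lutz (2016), we store grid positions at the leaves of binary trees. Intuitively, each element must respect the tiling constraints unless it can exhibit a defect in these positions.

**Lemma 4.10.** *Existence of a universal suite is 2NExpTime-hard for $\mathcal{ALC}$ TBoxes.*

*Proof.* An instance consists of a finite set of tiles, horizontal and vertical matching relations $\Gamma_h,\Gamma_v$, a tile $\tau_0$, and $n$ in unary. It asks for a tiling of the square of side $2^{2^n}$ with $\tau_0$ at the origin. This problem is 2NExpTime-hard. (The version stated by Bourhis and Lutz has an initial word, which can be enforced from the origin by additional copies of tiles.)

Put $m=n+1$. A *position* is a map $p:\{0,1\}^m\to\{0,1\}$ whose two halves give the coordinates in binary. Let $E_h$ and $E_v$ be the successor relations on positions. Let $E_o$ consist of a loop at the origin, and put $\Gamma_o=\{(\tau_0,\tau_0)\}$. For each $c\in\{h,v,o\}$, there is a propositional formula $\chi_c$ of polynomial size such that

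$$(p,q)\notin E_c\quad\text{iff}\quad\chi_c(i,j,p(i),p(j),q(i),q(j))\text{ holds for some }i,j\in\{0,1\}^m.\tag{2}$$

Indeed, equality and being zero are bitwise conditions. A coordinate is incremented iff its lowest bit flips, each further bit flips exactly when the preceding bit changes from 1 to 0, and its highest bit does not change from 1 to 0.

*The TBox.* We use roles $r,e_h,e_v,e_o$ and concept names $A_0,A_1,B_0,B_1$. All further concept names will be hidden. Write

$$\langle i,b\rangle=\exists r.(A_{i_1}\sqcap\exists r.(A_{i_2}\sqcap\dots\exists r.(A_{i_m}\sqcap B_b)\dots)).$$

For each $c$, take $2m+4$ *parameter* names, whose truth values at an element encode $i,j,b_1,\dots,b_4$. The concept $\mathit{Def}_c$ is the conjunction of $\chi_c$, applied to these parameters, and four *probes*. The probes imply $\langle i,b_1\rangle$, $\langle j,b_2\rangle$, $\exists e_c.\langle i,b_3\rangle$, and $\exists e_c.\langle j,b_4\rangle$, respectively.

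Each probe has its own *marker* names, one for each step. For the first probe, let these be $O_1,\dots,O_m$, and let $I_1,\dots,I_m,J$ be the parameters for $i$ and $b_1$. Write

$$[u]C=\forall r.(\neg O_1\sqcup\forall r.(\neg O_2\sqcup\dots\forall r.(\neg O_u\sqcup C)\dots)).$$

The probe is the conjunction of

- $\exists r.(O_1\sqcap\exists r.(O_2\sqcap\dots\exists r.O_m\dots))$,
- $(I_u\sqcap[u]A_1)\sqcup(\neg I_u\sqcap[u]A_0)$ for $1\le u\le m$, and
- $(J\sqcap[m]B_1)\sqcup(\neg J\sqcap[m]B_0)$.

The other probes are analogous; the last two begin with a marked $e_c$-step. The TBox $\mathcal T_0$ states the following, for all $c$ and all tiles $\tau$.

- (T1) $\top\sqsubseteq\exists r.A_0\sqcap\exists r.A_1\sqcap(B_0\sqcup B_1)$.
- (T2) Each element is in exactly one tile concept $C_\tau$.
- (T3) Membership in $W$ is constant along $e_c$-edges. Outside $W$, membership in $X$ alternates along $e_c$-edges.
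- (T4) $W\sqcap C_\tau\sqsubseteq\mathit{Def}_c\sqcup\forall e_c.\bigsqcup_{(\tau,\tau')\in\Gamma_c}C_{\tau'}$.

Hiding all concept names except $A_0,A_1,B_0,B_1$ gives an $\mathcal{ALC}$ TBox $\mathcal T$ in polynomial time.

*Suppose that a tiling exists.* Let $\mathcal I$ satisfy (T1) and $\mathcal G$. By (T1), we can choose for each element $a$ a position $p_a$ such that $a$ satisfies $\langle i,p_a(i)\rangle$ for all $i$. Form $\mathcal J$ by attaching to each element of $\mathcal I$ the tree of its forward walks along $r$ and the $e_c$, with each walk inheriting the visible names of its endpoint. The endpoint map retracts $\mathcal J$ to $\mathcal I$, and $\mathcal J$ satisfies (T1). Make $W$ total, and give each walk ending in $a$ the tile at $p_a$.

Consider a walk $x$ ending in $a$, and some $c$. If $(p_a,p_b)\in E_c$ for all $e_c$-successors $b$ of $a$, then (T4) holds at $x$. Otherwise, (2) provides parameter values and four witnessing paths from $a$. Set the parameters at $x$ accordingly, and place the markers on the extensions of $x$ along these paths.

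These choices do not interfere. A walk carries the $u$-th marker of a probe only on behalf of the walk that is $u$ steps shorter, and walks of length 0 carry no markers. Hence, for each probe, the only marked path from $x$ is the intended one, and $x$ satisfies $\mathit{Def}_c$.

Thus $\mathcal J\models\mathcal T_0$, and by Lemma 3.8, $\mathcal I$ is a retract of a model of $\mathcal T$. The program expressing (T1) and $\mathcal G$ therefore entails every rule entailed by $\mathcal T$. It is a rewriting of every UCQ, so a universal suite exists.

*Suppose that no tiling exists.* Let $\mathcal I$ contain all positions, with $e_c$ interpreted as $E_c$. Attach to each position $p$ a binary $r$-tree of depth $m$. Its left children are in $A_0$, its right children are in $A_1$, its leaf $i$ is in $B_{p(i)}$, and its other nodes are in $B_0$. Give each leaf an $r$-edge to a sink that has an $r$-loop and all four names. Make $D$ total and the roles of $\mathcal G$ the identity. Then $\mathcal I$ is a finite model of (T1) and $\mathcal G$, and a position $p$ satisfies $\langle i,b\rangle$ iff $p(i)=b$.

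If $\mathcal I$ were good, it would be a retract of a model of $\mathcal T$ by Lemma 3.3(2). Read this model as a model of $\mathcal T_0$. The origin has an $e_o$-loop, so (T3) puts it, and hence every position, into $W$. Let $(p,q)\in E_c$. If $p$ satisfied $\mathit{Def}_c$, its probes would retract to paths in $\mathcal I$. Since $q$ is the only $e_c$-successor of $p$ in $\mathcal I$, this would contradict (2). So (T2) and (T4) would define a tiling. Hence $\mathcal I$ is not good.

Each unravelling of $\mathcal I$ satisfies (T1) and $\mathcal G$. It becomes a model of $\mathcal T_0$ if $W$ is empty, $X$ holds at even depths, and all nodes have the same tile. By Lemma 3.8, it is good. By Lemma 4.5 and Proposition 4.2, no universal suite exists. □

This completes the proof of Theorem 4.4.

## 5. Conclusion

For $\mathcal{ALCHI}$ TBoxes and first-order reproducible reasoners, the canonical suites provide every completeness guarantee that any test suite can provide, and no rewriting has to be supplied. Whether a guarantee is possible is undecidable for a single query, but 2NExpTime-complete for all UCQs together.

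Our results do not cover equality, transitive roles, number restrictions, or nominals. The canonical suites are also far too large for direct use, and we have not implemented them. Extending the decision procedure to these constructs, and computing small universal suites such as the one in Example 4.3, remain open problems.
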